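\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\twochoice}{2-\textsc{Choices}\xspace}
\newcommand{\threemaj}{3-\textsc{Majority}\xspace}
\newcommand{\voter}{\textsc{Voter}\xspace}
\newcommand{\comply}{$p$-\textsc{Comply}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tcons}{\tau_{\mathrm{cons}}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}

\title{Some Ignore, Some Comply:\\ The Consensus Time of Mixed Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider synchronous consensus on the complete graph of $n$ nodes with up to $n$ colors. In every round, each node samples two nodes and takes their color if they agree. If they disagree, a node running \twochoice \emph{ignores} them and keeps its color, while a node running \threemaj \emph{complies} and copies a third sample. Existing analyses let all nodes make the same choice.

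We ask what happens when each node $v$ complies with its own fixed probability $p_v\in[0,1]$. For every such profile, we prove that the expected consensus time from the worst initial configuration is $\Theta(T)$, where $T$ solves
\[
 \sum_v \frac{1}{1+Tp_v}=T\ln n .
\]
The constants do not depend on the profile. For example, if $m$ nodes run \twochoice and all others run \threemaj, this time is $\Theta(\sqrt{n/\log n}+m/\log n)$, so a vanishing fraction of ignoring nodes can cause a polynomial slowdown. The cases $m=0$ and $m=n$ determine the worst-case expected times of the two classical processes up to constant factors. The upper bound rests on the observation that a small artificial advantage, given to one color chosen at random from many, hardly changes the law of the process.
\end{abstract}

\section{Introduction}

In a \emph{consensus process}, each of $n$ nodes holds a color and repeatedly revises it after looking at a few nodes chosen uniformly at random. All nodes act in parallel. The \emph{consensus time} $\tcons$ is the number of rounds until only one color is left.

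Berenbrink, Clementi, Els\"asser, Kling, Mallmann-Trenn, and Natale~\cite{BCE17} pointed out that two standard update rules differ in a single decision. In both, a node draws two samples and takes their color if they match. If they do not match, the rules are as follows:
\begin{itemize}
\item \twochoice: \emph{Ignore}, that is, keep the current color.
\item \threemaj: \emph{Comply}, that is, take the color of a third sample.
\end{itemize}
They proved that, with many colors, this decision changes the consensus time by a polynomial factor. The worst-case times are now known to be $\widetilde\Theta(n)$ and $\widetilde\Theta(\sqrt n)$, respectively~\cite{SS25}.

The decision is a local one, and different nodes may well take it differently. Fix a \emph{profile} $p=(p_v)_v\in[0,1]^n$ and consider the following rule for node $v$:
\begin{itemize}
\item \comply: Draw two samples and take their color if they match. Otherwise, comply with probability $p_v$ and ignore with probability $1-p_v$.
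\end{itemize}
How fast is such a mixed population? Does it suffice that most nodes comply, or that every node complies once in a while? In this paper, we determine the worst-case expected consensus time of \comply, up to a constant factor, for every profile.

\subsection{Related Work}

We restrict this overview to the complete graph. We know of no earlier analysis of a mixture of \twochoice and \threemaj with many colors, even for equal $p_v$.

\paragraph{\twochoice}
The lower bound $\Omega(n/\log n)$, for configurations in which all colors have logarithmic support, is from~\cite{BCE17}. Ghaffari and Lengler~\cite{GL18} proved an $O(k\log n)$ bound for $k=O(\sqrt{n/\log n})$ colors. Shimizu and Shiraga~\cite{SS25} showed that $O(n\log^3 n)$ rounds suffice with high probability from any configuration.

\paragraph{\threemaj}
The unconditional bound $\widetilde O(n^{3/4})$ of~\cite{BCE17} was improved to $\widetilde O(n^{2/3})$ in~\cite{GL18}. After the analysis of the asynchronous process by Cooper et al.~\cite{CMR25}, an upper bound of $O(\sqrt n\log^2 n)$ and a worst-case lower bound of $\Omega(\sqrt{n/\log n})$ were proved in~\cite{SS25}. For both processes, D'Archivio~\cite{DAr26} determined the time from every initial configuration up to logarithmic factors, in terms of the largest initial support. D'Amore et al.~\cite{dRS26} extended this to $h$-\textsc{Majority}, with a nearly matching lower bound for color-symmetric rules that are common to all nodes.

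\paragraph{Stubborn nodes}
In the \voter process, a node simply copies one sample. Masuda, Gibert, and Redner~\cite{MGR10} introduced a version with node-dependent rates. They observed that its consensus time is governed by the sum of the inverse rates, and hence by the slowest nodes if the inverse rates are heavy-tailed. Hartung and M\"onch~\cite{HM24} proved a scaling limit in that case. In their setting, a node of rate zero would never change its color. In ours, it still follows matching samples, at a rate that depends on the progress of the whole system. Stubbornness that is tied to one of two opinions, rather than to the nodes, is studied for the undecided-state dynamics in~\cite{BBH24}.

\subsection{Contribution \& Approach}

Given a profile $p$, define $N(t)$ for $t\ge0$ and the number $T=T(p)>0$ by
\begin{equation}\label{eq:T}
 N(t):=\sum_v\frac1{1+tp_v},\qquad N(T)=T\ln n .
\end{equation}
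The solution is unique because $N$ is non-increasing. To interpret it, let node $v$ toss its $p_v$-coin in every round. Then $N(t)$ is the expected number of nodes without a success after a geometric number of rounds with mean $t$. So $T$ is the time scale at which about $T\ln n$ nodes have never been willing to comply.

Our main result is stated in detail in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}[Simplified]\label{thm:main}
For every profile $p$ and every initial configuration, \comply reaches consensus in $O(T(p))$ rounds in expectation. If every color initially has $O(\log n)$ supporters, it needs $\Omega(T(p))$ rounds with high probability. The implied constants do not depend on $p$.
\end{theorem}

\begin{corollary}\label{cor:examples}
The worst-case expected consensus time has the following order.
\begin{enumerate}[(a)]
\item If $m$ nodes run \twochoice and the others run \threemaj, it is $\sqrt{n/\log n}+m/\log n$.
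\item If all nodes comply with the same probability $q>0$, it is $\min\{\sqrt{n/(q\log n)},\,n/\log n\}$.
\item If $p_v=(v/n)^\kappa$ for $v=1,\dots,n$ and a fixed $\kappa>0$, it is $\sqrt{n/\log n}$ for $\kappa<1$, $\sqrt n$ for $\kappa=1$, and $(n/\log n)^{\kappa/(\kappa+1)}$ for $\kappa>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $2\le t\le n$, the order of $N(t)$ is $m+n/t$ in (a) and $n/(1+tq)$ in (b). In (c) it is $n/t$, $n(\log t)/t$, and $nt^{-1/\kappa}$, respectively. Now solve~\eqref{eq:T}.
\end{proof}

Thus \threemaj keeps its worst-case speed, up to a constant factor, exactly as long as $O(\sqrt{n\log n})$ nodes switch to \twochoice. If every node ignores half of the time, the population is as fast as \threemaj. If half of the nodes ignore all of the time, it is as slow as \twochoice. More generally, $N(t)$ is symmetric, convex, and decreasing in $p$. Hence $T(p)$ is decreasing and Schur-convex, and a given total amount of compliance is best spread evenly.

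With high probability, our upper bound is $O(T\log n)$. For the two pure processes this gives $O(\sqrt{n\log n})$ and $O(n)$, compared with $O(\sqrt n\log^2n)$ and $O(n\log^3n)$ in~\cite{SS25,DAr26}.

\paragraph{Approach}
In a mixed population it matters \emph{which} nodes hold a color. The vector of supports is not a Markov chain, so the majorization framework of~\cite{BCE17} does not apply. The formula for the expected supports, on which~\cite{GL18,SS25,DAr26} rely, fails as well.

We use two tools instead. The first is an exact decomposition of each support into a part inherited from the initial configuration, a part created by matching samples, and noise. It is based on the random walk dual to the heterogeneous \voter process (see~\cite{HM24}), and it yields the lower bound almost directly.

The second tool lets us \emph{boost} one color, chosen at random from many, and transfer the conclusion to the original process. This is the second moment method for planted distributions (see, e.g.,~\cite{AC08,ABDL10}). It applies here because boosts of different colors have negatively correlated likelihood ratios. We can afford a boost of about $\sqrt{\log n}$ standard deviations, which produces the correct logarithmic factor.

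Three further ideas are adapted from earlier work. These are amplifying the gap between two large colors~\cite{GL18,SS25}, measuring progress by the largest support~\cite{DAr26}, and weighting nodes by (in our case truncated) inverse rates~\cite{MGR10}.

\section{Consensus Model \& Technical Framework}

This section fixes the notation and presents the two tools.

\subsection{Model and Notation}

Nodes and colors are numbered $1,\dots,n$, and a \emph{configuration} assigns a color to each node. Samples are independent and uniform over all $n$ nodes. Round $t$ leads from time $t$ to time $t+1$, and $\E_t$ denotes the expectation given the configurations up to time $t$.

Let $f_{i,t}(v)\in\{0,1\}$ indicate that node $v$ has color $i$ at time $t$. Put
\[
 x_i(t):=\frac1n\sum_v f_{i,t}(v),\quad M_t:=\max_i x_i(t),\quad
 \gamma_t:=\sum_i x_i(t)^2,\quad \Gamma(r,t):=\prod_{l=r}^{t-1}(1-\gamma_l).
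\]
Two samples match with probability $\gamma_t\le M_t$. We omit colors and times when they are clear.

We write $L:=\ln n$ and assume that $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. All constants and $o(1)$ terms are uniform in the profile and the initial configuration. From~\eqref{eq:T} and $n/(1+t)\le N(t)\le n$ we get
\begin{equation}\label{eq:scale}
 N(t)\le N(t')\le \frac{t}{t'}N(t)\quad(0<t'\le t),\qquad\qquad n^{0.49}\le T\le n/L .
\end{equation}

\subsection{Boosting a Random Color}

\begin{definition}[Boosted Process]
In round $t$, a \emph{boosted process} chooses a color $i_t$ and a number $b_t\in[0,1/2]$ as functions of the configurations up to time $t$, with $b_t=0$ if $x_{i_t}(t)=0$. It performs a round of \comply and then recolors each node to $i_t$, independently with probability $b_t$.
\end{definition}

Fix an initial configuration and a finite time horizon, and let $\PP$ be the law of the trajectory of \comply. The likelihood ratio $W$ of a boosted process with respect to $\PP$ is a product over rounds and nodes. Let $q$ be the probability that the node ends the round with color $i_t$ when there is no boost. For $b=b_t>0$ we have $q>0$, and the corresponding factor is
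\begin{equation}\label{eq:factor}
 F=1-b+\frac bq\,\ind\{\text{the node ends the round with color }i_t\}.
\end{equation}
Under $\PP$ it satisfies $\E_tF=1$ and
\begin{equation}\label{eq:cost}
 \E_tF^2=1-b^2+\frac{b^2}q\le e^{b^2/q},\qquad
 \E_t[F\ln F]\le\E_t[(F-1)\ln F]\le b\ln\Bigl(1+\frac{2b}q\Bigr).
\end{equation}

\begin{lemma}[Planting]\label{lem:plant}
Let $\PP_1,\dots,\PP_m$ be the laws of boosted processes, with likelihood ratios $W_1,\dots,W_m$. Suppose that, along any trajectory, no two of them boost the same color in the same round. Then, for every event $A$ and every $B\ge1$,
\[
 \PP(A)\ge\frac1{1+B/m}\Bigl(\frac1m\sum_{\iota=1}^m\PP_\iota(A,\;W_\iota\le B)\Bigr)^2 .
\]
\end{lemma}
\begin{proof}
Two factors~\eqref{eq:factor} for the same node and round, but for different colors, satisfy $\E_t[FF']=1-bb'\le1$. Nodes update independently, so $\E[W_\iota W_{\iota'}]\le1$ for $\iota\ne\iota'$. Hence $X:=\frac1m\sum_\iota W_\iota\ind\{W_\iota\le B\}$ satisfies $\E X^2\le1+B/m$. The claim follows from $\E[X\ind_A]^2\le\PP(A)\,\E X^2$.
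\end{proof}

\subsection{Decomposing the Supports}

Let $Q$ be the transition matrix of the walk that, from node $v$, jumps to a uniform node with probability $p_v$ and otherwise stays. In a boosted process, node $v$ has color $j$ at time $t+1$ with conditional probability
\begin{equation}\label{eq:q}
 q_{j,t}(v)=s_j(t)+(1-\beta_t)(Qf_{j,t})(v),\qquad (Qf_{j,t})(v)=(1-p_v)f_{j,t}(v)+p_vx_j(t),
\end{equation}
where
\[
 s_j(t):=(1-b_t)x_j(t)^2+b_t\ind\{j=i_t\},\qquad \beta_t:=\sum_js_j(t)=1-(1-b_t)(1-\gamma_t).
\]
Put $\tG(r,t):=\prod_{l=r}^{t-1}(1-\beta_l)\le\Gamma(r,t)$. Without a boost, $s_j=x_j^2$, $\beta=\gamma$, and $\tG=\Gamma$.

Let $\mu_k$ be the law of the walk after $k$ steps from a uniform start, and write $\mu_k(f):=\sum_v\mu_k(v)f(v)$. Let $\xi_{j,t}:=f_{j,t+1}-q_{j,t}$. The term $s_j(t)$ in~\eqref{eq:q} is the same for all nodes, and $Q$ fixes constant vectors. Iterating~\eqref{eq:q} therefore gives $x_j(t)=g_j(t)+h_j(t)+e_j(t)$ with
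\begin{equation}\label{eq:dec}
\begin{gathered}
 g_j(t):=\tG(0,t)\,\mu_t(f_{j,0}),\qquad
 h_j(t):=\sum_{l<t}\tG(l+1,t)\,s_j(l),\\
 e_j(t):=\sum_{l<t}\tG(l+1,t)\,\mu_{t-l-1}(\xi_{j,l}).
\end{gathered}
\end{equation}
We write $\hat x_j:=g_j+h_j$. Note that
\begin{equation}\label{eq:h}
 h_j(t+1)=(1-\beta_t)h_j(t)+s_j(t),\qquad \sum_jh_j(t)=1-\tG(0,t).
\end{equation}

Let $\nu_0:=1/n$, $\nu_k:=\mu_{k-1}(p)/n$ for $k\ge1$, and $R_k:=\nu_0+\dots+\nu_k$. Then
\begin{equation}\label{eq:mu}
 \mu_k(v)=(1-p_v)\mu_{k-1}(v)+\nu_k .
\end{equation}
The next two lemmas are proved in Appendices~\ref{app:walk} and~\ref{app:conc}.

\begin{lemma}\label{lem:walk}
For all $v$ and $k\ge0$, we have $\mu_k(v)\le R_k\le2/N(k)$. Moreover, $\mu_k(v)/(k+1)$ is non-increasing in $k$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
For \comply, with probability at least $1-n^{-15}$, all colors $i$, times $t\le3T$, and $\delta\in\{1/3,1/4,\dots,1/n\}$ satisfy
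\[
 |x_i(t)-\hat x_i(t)|\le\delta\bigl(x_i(t)+\hat x_i(t)\bigr)+\frac{2000}{\delta T}.
\]
\end{lemma}

With $\delta=1/3$ and $C_0:=9000$, this inequality yields
\begin{equation}\label{eq:crude}
 x_i(t)\le2\hat x_i(t)+C_0/T\qquad\text{and}\qquad\hat x_i(t)\le2x_i(t)+C_0/T .
\end{equation}
The decomposition can be started at any time. Let $\cG$ be the event that the conclusion of Lemma~\ref{lem:conc} holds for all starting times in $[0,n^2]$. Then $\PP(\cG)\ge1-n^{-10}$.

\section{Upper Bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for large $n$, every profile, every initial configuration, and every integer $k\ge1$,
\[
 \PP(\tcons>kCT)\le2^{-k}.
\]
In particular, $\E\,\tcons=O(T)$.
\end{theorem}

By the Markov property, it suffices to reach consensus within $O(T)$ rounds with constant probability. We follow $M_t$ through three phases, where $\Lambda$ is a large constant.
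\begin{description}
\item[Phase 1: From any configuration to $M_t\ge\Lambda/T$.] This takes $O(T)$ rounds with constant probability (Lemma~\ref{lem:phase1}).
\item[Phase 2: From $\Lambda/T$ to $0.99$.] A value $M_t=\lambda/T$ is likely to double within $O(T/\sqrt\lambda)$ rounds, and these times sum to $O(T)$ (Lemma~\ref{lem:phase2}).
\item[Phase 3: From $0.99$ to consensus.] This takes $O(\log n)$ rounds with constant probability.
\end{description}

\subsection{Leaving a Plateau}

The obstacle in the first two phases is a tie, in which samples match often but no color pulls ahead.

\begin{definition}[Plateau]
A time interval is an \emph{$(a,K)$-plateau} if all $r\le t$ in it satisfy
\[
 M_t\le\min\{Ka,\,0.99\}\qquad\text{and}\qquad\Gamma(r,t)\le Ke^{-a(t-r)/K}.
\]
\end{definition}

\begin{lemma}\label{lem:plateau}
For every $K\ge2$ there is a constant $C_K$ with the following property. For every $a\in[1/T,1]$ and every initial configuration, the interval $[0,\lceil C_K\ln(2aT)/a\rceil]$ fails to be an $(a,K)$-plateau with probability at least
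\[
 \frac{1-o(1)}{1+C_K\,a\,n^{1/50}},
\]
where the $o(1)$ term is uniform in $a$.
\end{lemma}

The proof is in Appendix~\ref{app:plateau}. It waits until the inherited parts $g_j$ are negligible and then briefly boosts one of the $\Theta(1/a)$ leading colors. On a plateau, some color outside this group keeps a share of order $a$. The boosted color gets ahead of it by more than the noise. The logarithm of their ratio then grows exponentially, which is impossible on a plateau.

\subsection{Analysis of Phase 1}

We first show that matching samples affect a constant fraction of the nodes within $O(T)$ rounds.

\begin{lemma}\label{lem:turnover}
There are constants $C,c>0$ such that $\PP(\Gamma(0,\lceil CT\rceil)\le0.99)\ge c$ for every initial configuration.
\end{lemma}

The proof is in Appendix~\ref{app:turnover}. It finds many colors of constant weight, where slow nodes weigh more than fast ones. It then boosts one of them until its weighted share is of order $1/T$, at a cost of a small multiple of $\ln n$ in relative entropy. From there on the color grows without help.

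\begin{lemma}\label{lem:phase1}
For every constant $\Lambda$ there are $C,c>0$ such that, from every configuration, $M_t\ge\Lambda/T$ holds for some $t\le CT$ with probability at least $c$.
\end{lemma}
\begin{proof}
Cut time into blocks of the length $t_b=\Theta(T)$ given by Lemma~\ref{lem:turnover}. Call a block $[r,r+t_b]$ successful if $\Gamma(r,r+t_b)\le0.99$. Within a run of successful blocks,
\[
 \Gamma(r,t)\le0.99^{(t-r)/t_b-2}\le Ke^{-(t-r)/(KT)}
\]
for a large constant $K\ge\Lambda$. Apply Lemma~\ref{lem:plateau} with this $K$ and $a=1/T$. Its interval is covered by $O(1)$ blocks, and all of them are successful with probability $\Omega(1)$. However, the interval is a plateau only with probability $o(1)$. So with probability $\Omega(1)$ it contains a time with $M_t>K/T$.
\end{proof}

\subsection{Analysis of Phase 2}

Initially, a large color may be held only by nodes that give it up quickly. After $T$ rounds this no longer happens, and a large value of $M_t$ persists.

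\begin{lemma}\label{lem:persist}
There are constants $\Lambda_0\ge1\ge c_1>0$ such that the following holds on $\cG$. If $T\le r\le t\le n^2$, $M_r\ge\Lambda_0/T$, and $t-r\le c_1\sqrt{T/M_r}$, then
\[
 M_t\ge M_r/2\qquad\text{and}\qquad\Gamma(r,t)\le2\,\frac{M_t}{M_r}\,e^{-M_r(t-r)/3}.
\]
\end{lemma}
\begin{proof}
Shift time so that $r=\lceil T\rceil$. We first show that
\begin{equation}\label{eq:gsmall}
 g_i(t)\le C/T\qquad\text{for all colors $i$ and all }T\le t\le3T.
\end{equation}
Fix $i$ and $t$ with $g(t)\ge4C_0/T$. For $t/2\le l\le t$ put $\zeta_l:=g(t)/2+\Gamma(l,t)h(l)\le2$. Lemma~\ref{lem:walk} gives $\mu_l\ge\mu_t/2$, so $\Gamma(l,t)\hat x(l)\ge\zeta_l$. By~\eqref{eq:crude}, $\Gamma(l,t)x(l)\ge\zeta_l/4$. Thus
\[
 \zeta_{l+1}=\zeta_l+\Gamma(l+1,t)x(l)^2\ge\zeta_l+\zeta_l^2/16\qquad(t/2\le l<t).
\]
So $1/\zeta_l$ drops by at least $1/18$ per round. Hence $2/g(t)\ge\lfloor t/2\rfloor/18$, which proves~\eqref{eq:gsmall}.

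Let $a:=M_r$, $\delta:=1/\lceil\sqrt{aT}\rceil$, and $H_t:=\max_ih_i(t)$. Lemma~\ref{lem:conc} and~\eqref{eq:gsmall} give $|x_i(t)-h_i(t)|\le C\delta(H_t+a)$ for $T\le t\le3T$. For large $\Lambda_0$ this implies $H_r\ge0.9a$. It also implies that, whenever $H_t\ge2a/3$,
\[
 |x_i(t)-h_i(t)|\le C_1\delta H_t\le H_t/10\qquad\text{for all }i,
\]
with a constant $C_1\ge1$. At such times $\gamma_t\le M_t\le(1+C_1\delta)H_t$, and~\eqref{eq:h} yields
\begin{equation}\label{eq:H}
 H_{t+1}\ge(1-\gamma_t)H_t+(1-C_1\delta)^2H_t^2\ge H_t-3C_1\delta H_t^2 .
\end{equation}
So $1/H_t$ grows by at most $6C_1\delta$ per round. With $c_1:=1/(20C_1)$, induction shows that $H_t\ge2a/3$ for all $t$ in question, and thus $M_t\ge a/2$. The first inequality in~\eqref{eq:H} also gives $H_{t+1}\ge(1-\gamma_t)(1+a/2)H_t$. Therefore $\Gamma(r,t)\le(H_t/H_r)e^{-a(t-r)/3}$, and $H_t/H_r\le2M_t/a$.
\end{proof}

\begin{lemma}\label{lem:phase2}
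There are constants $\Lambda$ and $C$ with the following property. Condition on any history up to a time $r\in[T,n^2/2]$ with $M_r\ge\Lambda/T$. The probability that $\cG$ holds and $M_t<0.99$ for all $t\in[r,r+CT]$ is at most $1/2$.
\end{lemma}
\begin{proof}
Let $\Lambda\ge2\Lambda_0$, $a:=M_r$, $\lambda:=aT$, and $I:=[r,\,r+c_1T/(2\sqrt\lambda)]$. Suppose that $\cG$ holds and that $M_t<\min\{2a,0.99\}$ on $I$. Lemma~\ref{lem:persist} gives $M_t\ge a/2$ on $I$. Applying it again from each time in $I$ shows that $I$ is an $(a,8)$-plateau.

The interval $I$ contains $\lfloor c\sqrt\lambda/\ln(2\lambda)\rfloor$ consecutive intervals of the length in Lemma~\ref{lem:plateau}. By~\eqref{eq:scale}, $an^{1/50}\le\lambda^{1/20}$. By Lemma~\ref{lem:plateau} and the Markov property, $I$ is a plateau with probability at most $\exp(-\lambda^{1/4})$ if $\Lambda$ is large.

Repeat this argument each time $M_t$ has doubled. For large $\Lambda$, the failure probabilities sum to at most $\sum_{k\ge0}\exp(-(2^k\Lambda)^{1/4})\le1/2$. The lengths of the intervals sum to $O(T)$.
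\end{proof}

\subsection{Phase 3 and Proof of Theorem~\ref{thm:upper}}

Fix a color and let $z_t$ be the fraction of nodes that do not have it. Then $1-\gamma_t\le2z_t$. Summing~\eqref{eq:q} over the other colors and averaging over the nodes gives
\[
 \E_tz_{t+1}\le z_t^2+(1-\gamma_t)\,2z_t\le5z_t^2 .
\]
So $z_t$ at least halves in expectation as long as $z_t\le0.1$. Starting from $z_0\le0.01$, it ever exceeds $0.1$ with probability at most $0.1$. It stays in $[1/n,0.1]$ for $\lceil2\log_2n\rceil$ rounds with probability at most $1/n$. Hence Phase~3 succeeds with probability at least $1/2$.

Now start from any configuration and wait for $\lceil T\rceil$ rounds. Apply Lemma~\ref{lem:phase1} with the constant $\Lambda$ of Lemma~\ref{lem:phase2}, then Lemma~\ref{lem:phase2}, and then the bound for Phase~3. Consensus is reached within $O(T)$ rounds with probability at least $(c/2-n^{-10})/2$. This proves Theorem~\ref{thm:upper}.\qed

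\section{Lower Bound}

The following theorem extends the lower bound of~\cite{BCE17} for configurations with logarithmic supports from \twochoice to all profiles. Together with Theorem~\ref{thm:upper}, it proves Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $A\ge1$ be a constant and $B:=8A+2C_0$. Suppose that every color initially has at most $A\ln n$ supporters. Then, for large $n$ and every profile, with probability at least $1-n^{-10}$,
\[
 M_t\le B/T\qquad\text{for all }t\le T/(4B).
\]
On this event, $\tcons>T/(4B)$.
\end{theorem}
\begin{proof}
We work on $\cG$ and use induction on $t$. By Lemma~\ref{lem:walk}, $g_i(t)\le AL\cdot2/N(T)=2A/T$. By the induction hypothesis, $h_i(t)\le t(B/T)^2\le B/(4T)$. So~\eqref{eq:crude} gives $x_i(t)\le(4A+B/2+C_0)/T=B/T$.
\end{proof}

\section{Conclusion \& Future Work}

Up to a constant factor, the worst-case expected consensus time depends on the profile only through the root of~\eqref{eq:T}. Two questions remain open.

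\paragraph{Concentration}
Our bound $O(T)$ holds in expectation and with a geometric tail. We have not shown that $O(T)$ rounds suffice with probability $1-o(1)$, and we have not identified the leading constant.

\paragraph{Who wins?}
A node that ignores keeps advertising its color, so it should be more likely to win a leader election than a node that complies. By Corollary~\ref{cor:examples}, the system slows down once many more than $\sqrt{n\log n}$ nodes behave in this way. It would be interesting to determine the winning probabilities and weigh the individual gain against the common delay.

\appendix

\section{Auxiliary Tools and Full Proofs}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

By~\eqref{eq:mu}, $\mu_k(v)=\sum_{j=0}^k\nu_j(1-p_v)^{k-j}\le R_k$. Summing this identity over all nodes and over the times $0,\dots,2k$ gives
\[
 2k+1\ge R_k\sum_v\sum_{l=0}^k(1-p_v)^l\ge R_k\,(k+1)N(k).
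\]
The last step uses the geometric sum formula and $(1-p_v)^k\le1/(1+kp_v)$. This proves the first claim.

Next, we show that $\nu_k$ is non-increasing. Clearly $\nu_1\le\nu_0$. Let $y:=(\sqrt{p_v})_v$ and $S:=\operatorname{diag}(1-p)+yy^\top/n$. Then $Q\operatorname{diag}(y)=\operatorname{diag}(y)S$, so $\nu_{k+1}=n^{-2}y^\top S^ky$. The matrix $S$ is positive semidefinite. Its eigenvalues are at most $1$ because $(y^\top z)^2\le n\sum_vp_vz_v^2$ for all $z$. Monotonicity follows.

Finally, with $u:=1-p_v$,
\begin{align*}
 (k+1)\mu_{k+1}(v)&=\sum_{j=0}^{k+1}\bigl(j+(k+1-j)\bigr)\nu_ju^{k+1-j}\\
 &\le\sum_{j=1}^{k+1}j\,\nu_{j-1}u^{k+1-j}+\sum_{j=0}^k(k+1-j)\,\nu_ju^{k-j}=(k+2)\mu_k(v).
\end{align*}
This proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Fix $i$, $t$, and $\delta$, and put $R:=R_t\le6/(TL)$. If $\Gamma(0,t)=0$, then consensus was reached before time $t$ and $\hat x(t)=x(t)$. Otherwise $\Gamma(0,t)\ge n^{-t}$, so $G\le\Gamma(0,t)<2G$ for one of at most $5n$ powers of two $G\le1$.

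Fix such a $G$ and a number $u=\pm\delta/(8R)$. Define
\[
 w_l:=\frac G{\Gamma(0,l)},\quad A_l(v):=w_l\,\mu_{t-l}(v),\quad u_l:=u+8u^2(\nu_1+\dots+\nu_{t-l}),\quad u^+:=u+8u^2R .
\]
Then $u_l\le u^+$ and $|u_l|\le2|u|\le1/(4R)$. Let $Z_l:=0$ if $\Gamma(0,l)<G$, and otherwise
\[
 Z_l:=\exp\Bigl(-u^+\sum_{r<l}w_{r+1}x(r)^2\Bigr)\prod_{v:\,f_l(v)=1}\bigl(1+u_lA_l(v)\bigr).
\]

We claim that $(Z_l)_{l\le t}$ is a supermartingale. The value $\Gamma(0,l+1)$ is known at time $l$, so we may assume $w_{l+1}\le1$. Put $k:=t-l$, $\rho:=w_l\nu_k$, and $u':=u_{l+1}$. By~\eqref{eq:q} and~\eqref{eq:mu},
\[
 A_{l+1}(v)q_l(v)=\alpha_vf_l(v)+\varepsilon_v,\qquad\alpha_v:=A_l(v)-\rho,
\]
where $\alpha_v,\varepsilon_v\in[0,R]$ and $\sum_v\varepsilon_v=w_{l+1}x(l)^2+\rho\sum_vf_l(v)$. For either sign of $u'$,
\[
 1+u'(\alpha_vf_l(v)+\varepsilon_v)\le(1+u'\alpha_vf_l(v))(1+u'\varepsilon_v)\le(1+u'\alpha_vf_l(v))\,e^{u'\varepsilon_v}.
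\]
Since nodes update independently, we obtain
\[
 \E_l\prod_v\bigl(1+u'A_{l+1}(v)f_{l+1}(v)\bigr)\le e^{u^+w_{l+1}x(l)^2}\prod_{v:\,f_l(v)=1}(1+u'\alpha_v)\,e^{u'\rho}.
\]
As $e^z\le1+z+z^2$ for $|z|\le1$, each factor of the last product is at most
\[
 1+(u'+2u'^2\rho)(\alpha_v+\rho)\le1+u_lA_l(v).
\]
This proves the claim.

We have $Z_0\le\exp(u^+G\mu_t(f_0))$ and $w_t\hat x(t)=G\mu_t(f_0)+\sum_{r<t}w_{r+1}x(r)^2$. If $G\le\Gamma(0,t)<2G$, then $w_t\in(1/2,1]$. Using $1/n\le R$, we get, with $x$ and $\hat x$ taken at time $t$,
\[
 \frac{Z_t}{Z_0}\ge e^{-u^+w_t\hat x}\Bigl(1+\frac{uw_t}n\Bigr)^{nx}
 \ge\exp\Bigl(w_t|u|\bigl(\pm(x-\hat x)-\delta(x+\hat x)\bigr)\Bigr).
\]
By Markov's inequality, $Z_t/Z_0\le n^{20}$ with probability at least $1-n^{-20}$. In that case
\[
 \pm(x-\hat x)-\delta(x+\hat x)\le320LR/\delta\le2000/(\delta T).
\]
A union bound over the at most $10n^4$ choices of $i$, $t$, $\delta$, $G$, and the sign finishes the proof.\qed

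\subsection{A Variance Bound}

For a typical color, we need a finer estimate than Lemma~\ref{lem:conc}.

\begin{lemma}\label{lem:var}
Consider a boosted process and a stopping time $\tau$ such that $\beta_l\le\beta^*$ for $l<\tau$. For $r\le t$, let $k:=t-r$ and $D_j(r,t):=\sum_{l=r}^{t-1}\ind\{l<\tau\}\,\mu_{t-l-1}(\xi_{j,l})$. Then
\[
 \E_rD_j(r,t)^2\le R_k\,(3+2k\beta^*)\Bigl(\mu_k(f_{j,r})+\E_r\sum_{l=r}^{t-1}\ind\{l<\tau\}\,s_j(l)\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume $r<\tau$. Call the last factor $\bar S$. Put $S_l:=\mu_{t-l}(f_l)$ and $B_l:=\sum_v\mu_{t-l}(v)^2f_l(v)\le R_kS_l$. By~\eqref{eq:q}, $\E_lS_{l+1}\le S_l+s(l)$, so $\E_rS_{l\wedge\tau}\le\bar S$ for $r\le l\le t$.

Let $l<\tau\wedge t$ and $\kappa:=t-l$. By~\eqref{eq:q} and~\eqref{eq:mu},
\[
 \mu_{\kappa-1}(v)q_l(v)\ge(1-\beta_l)(\mu_\kappa(v)-\nu_\kappa)f_l(v)\ge0 .
\]
Hence
\[
 \E_l\bigl[\mu_{\kappa-1}(\xi_l)^2\bigr]=\E_lB_{l+1}-\sum_v\mu_{\kappa-1}(v)^2q_l(v)^2\le\E_lB_{l+1}-B_l+2(\nu_\kappa+\beta^*R_k)S_l .
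\]
The terms of $D_j(r,t)$ are martingale differences. Summing over $l$, we find that $\E_rD_j(r,t)^2$ is at most $\E_rB_{t\wedge\tau}+2R_k(1+k\beta^*)\bar S$, which gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plateau}}\label{app:plateau}

In this proof, constants may depend on $K$. Put
\[
 \lambda:=aT,\qquad N_a:=N(1/a),\qquad\sigma:=\sqrt{a/N_a},\qquad\eta:=\frac{\sigma\sqrt L}{200\sqrt K}.
\]
Here $\sigma$ is the size of the noise and $\eta$ is the size of the boost. By~\eqref{eq:scale}, $\lambda L\le aN_a\le\lambda^2L$, so
\begin{equation}\label{eq:eta}
 \frac c\lambda\le\frac\eta a\le\frac1{200\sqrt\lambda},\qquad\frac\sigma a\le\frac1{\sqrt L}.
\end{equation}
Let $\varepsilon_1:=10^{-4}K^{-2}$. We will choose a small constant $\varepsilon_2\le10^{-4}$ and then a large constant $C_*$. Set $t_*:=\lceil C_*\ln(2\lambda)/a\rceil$. Constants written $c$ or $C$ do not depend on $\varepsilon_2$ or $C_*$, while those hidden in $O(\cdot)$ and $o(\cdot)$ may. We prove the lemma for the interval $[0,4t_*]$.

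\paragraph{Step 1: Flat configurations.}
Call a configuration \emph{flat} if $M\le\min\{Ka,0.99\}$ and $\mu_k(f_j)\le K_1a(1+ak)$ for all colors $j$ and all $k\ge0$. Here $K_1$ is a constant determined next.

Suppose that $\cG$ holds and that $[0,4t_*]$ is a plateau. For $r\le3t_*$ and $k\le\lfloor1/(2Ka)\rfloor$ we have $\Gamma(r,r+k)\ge1/2$. So~\eqref{eq:crude}, started at time $r$, gives $\mu_k(f_{j,r})\le Ca$. The monotonicity in Lemma~\ref{lem:walk} extends this to $\mu_k(f_{j,r})\le K_1a(1+ak)$ for all $k$, with $K_1=K_1(K)$. Thus the following event holds:
\[
 \cP:\quad\text{the configurations at times }0,\dots,3t_*\text{ are flat, and }\Gamma(r,t)\le Ke^{-a(t-r)/K}\text{ for }r\le t\le3t_* .
\]
Since $\PP(\cG)\ge1-n^{-10}$, it suffices to prove the claimed lower bound for $\PP(\cP^c)$.

\paragraph{Step 2: The boost.}
Let $K_2:=4K^4$ and $m:=\max\{1,\lfloor1/(2K_2a)\rfloor\}$, so that $1/m\le Ca$. Run \comply until time $t_*$. Call the $m$ colors with the largest $h_j(t_*)$ the \emph{leaders}, breaking ties by index. Under $\PP_\iota$, let $i$ be the $\iota$-th leader. We boost it with $b_t:=\eta x_i(t)$ in each round $t\in I:=[t_*,t_*+\lceil1/a\rceil)$ that starts from a flat configuration.

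In such a round, the probability $q$ in~\eqref{eq:cost} is at least $x_i(x_i+p_v)/100$. Hence
\[
 \sum_v\frac{b^2}q\le100\eta^2\sum_v\frac{Ka}{Ka+p_v}\le100K\eta^2N_a .
\]
There are at most $2/a$ such rounds, so $\E W_\iota^2\le n^{1/200}$. It follows that
\[
 \PP_\iota(W_\iota>n^{1/50})\le n^{-1/50}\,\E W_\iota^2=o(1).
\]
Let $\bar\PP$ be the law obtained by choosing $\iota$ uniformly and running $\PP_\iota$. By Lemma~\ref{lem:plant} with $B=n^{1/50}$, it remains to show that $\bar\PP(\cP)=o(1)$.

From now on, $g$, $h$, and $e$ refer to the boosted process. In a flat configuration, $s_j\le2K^2a^2$, $\beta\le2Ka$, and $1-\beta\ge1/200$. So on $\cP$, for $t\le3t_*$,
\begin{equation}\label{eq:apriori}
 \sum_{l<t}\tG(l+1,t)\le\frac{2K^2}a,\qquad h_j(t)\le K_2a,\qquad g_j(t)\le Ca(1+at)e^{-at/K}.
\end{equation}
By~\eqref{eq:eta}, a large $C_*$ ensures that on $\cP$
\begin{equation}\label{eq:gdead}
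 \sum_{t=t_*}^{3t_*}\max_jg_j(t)\le\varepsilon_2\frac\eta a,\qquad\tG(2t_*,3t_*)\le10^{-4}.
\end{equation}

\paragraph{Step 3: The ratio of two colors.}
Put $d_j:=|x_j-h_j|\le g_j+|e_j|$. Suppose that $\cP$ holds, that $j\ne i$, and that $h_i(t),h_j(t)\ge\varepsilon_1a/3$ at some time $t\in[t_*,2t_*)$. For both colors, $h(t+1)/h(t)=1-\beta+s/h$ lies in $[1/200,C]$, and $|x^2/h-h|\le Cd$. Also $\eta x_i/h_i\ge\eta-Cd_i$. Therefore
\[
 \frac{s_i}{h_i}-\frac{s_j}{h_j}\ge(1-b_t)(h_i-h_j)+\eta\ind\{t\in I\}-C(d_i+d_j).
\]
Let $\rho_t:=\ln(h_i(t)/h_j(t))$. Then $h_i-h_j$ equals $\rho_t$ times a number in $[\varepsilon_1a/3,K_2a]$. The mean value theorem for the logarithm gives
\begin{equation}\label{eq:ratio}
 \rho_{t+1}\ge\pi_t\rho_t+c\eta\ind\{t\in I\}-C\bigl(d_i(t)+d_j(t)\bigr)\qquad\text{for some }\pi_t\in[e^{c_2a},e^{Ca}].
\end{equation}
The constant $c_2>0$ depends only on $K$.

\paragraph{Step 4: The noise.}
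Apply Lemma~\ref{lem:var} with $\tau$ the first time at which the configuration is not flat. By Lemma~\ref{lem:walk} and~\eqref{eq:scale}, $R_k\le2(1+ak)/N_a$. If $r<\tau$, the last factor in Lemma~\ref{lem:var} is at most $Ca(1+ak)$ for each color, and its sum over all colors is at most $C(1+ak)$. If $r\ge\tau$, then $D_j(r,t)=0$. Thus, under each $\PP_\iota$ and with $k=t-r$,
\begin{equation}\label{eq:D}
 \E_rD_j(r,t)^2\le C\sigma^2(1+ak)^3,\qquad\sum_j\E_rD_j(r,t)^2\le C\frac{\sigma^2}a(1+ak)^3 .
\end{equation}

The boosted color $i$ is random, so we split $D_i(r,t)$ at time $t_*$. The first bound in~\eqref{eq:D} applies to the terms with $l\ge t_*$, because $i$ is known at time $t_*$. The terms with $l<t_*$ depend only on the trajectory up to time $t_*$, and given that trajectory, $i$ is uniform among $m$ colors. By orthogonality of martingale differences, the second moment of their sum is at most $1/m$ times the second bound in~\eqref{eq:D}. Hence $\bar\E D_i(r,t)^2\le C\sigma^2(1+ak)^3$.

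On $\cP$, summation by parts in~\eqref{eq:dec} gives, for $t\le3t_*$,
\[
 e_j(t)=\tG(0,t)D_j(0,t)+\sum_{r<t}\beta_r\tG(r+1,t)D_j(r,t).
\]
The coefficients are at most $Ke^{-at/K}$ and $Cae^{-a(t-r)/K}$, respectively. Minkowski's inequality now yields
\begin{equation}\label{eq:noise}
 \bar\E\bigl[\ind_\cP\,e_i(t)^2\bigr]\le C\sigma^2,\qquad\bar\E\bigl[\ind_\cP\,\|e(t)\|_2^2\bigr]\le C\sigma^2/a\qquad(t_*\le t\le3t_*).
\end{equation}

Call a color $j$ \emph{quiet} if
\[
 \sum_{t=t_*}^{3t_*}\bigl(ae^{-c_2a(t-t_*)}+\eta\bigr)|e_j(t)|\le L^{1/4}\sigma .
\]
By~\eqref{eq:eta}, the weights in this sum add up to $O(1)$. So~\eqref{eq:eta}, \eqref{eq:noise}, and the inequalities of Minkowski and Markov show that, outside an event of $\bar\PP$-probability $o(1)$, the event $\cP$ implies the following:
\begin{enumerate}[(i)]
\item Color $i$ is quiet, and at most $L^{-1/4}/a$ colors are not quiet.
\item $\|e(3t_*)\|_2\le L^{-1/4}$ and $\sum_{l=2t_*}^{3t_*-1}\tG(l+1,3t_*)\sqrt{Ka}\,\|e(l)\|_2\le L^{-1/4}$.
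\end{enumerate}
We finish by showing that $\cP$, (i), and (ii) cannot hold together. Assume that they do. Since $L^{1/4}\sigma=o(\eta)$, inequality~\eqref{eq:gdead} shows that every quiet color satisfies
\begin{equation}\label{eq:quiet}
 \sum_{t=t_*}^{3t_*}e^{-c_2a(t-t_*)}d_j(t)\le2\varepsilon_2\frac\eta a,\qquad\sum_{t=t_*}^{3t_*}d_j(t)\le2\varepsilon_2 .
\end{equation}

\paragraph{Step 5: A quiet non-leader stays large.}
Let $U$ be the set of quiet non-leaders $j$ with $h_j(r)\le\varepsilon_1a$ for some $r\in[t_*,2t_*]$. Such a color has $s_j\le x_j^2\le h_j^2+Cad_j$. By~\eqref{eq:h}, \eqref{eq:apriori}, and~\eqref{eq:quiet}, for $r<t\le3t_*$,
\[
 h_j(t)\le\varepsilon_1a+\frac{2K^2}a\max_{r\le l<t}h_j(l)^2+C\varepsilon_2a .
\]
For small $\varepsilon_2$, induction gives $h_j(t)\le3\varepsilon_1a$. So at all times in $[2t_*,3t_*]$,
\[
 \sum_{j\in U}s_j\le\sum_{j\in U}x_j(h_j+g_j+|e_j|)\le3\varepsilon_1a+\max_jg_j+\sqrt{Ka}\,\|e\|_2 .
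\]
With~\eqref{eq:h}, \eqref{eq:apriori}, \eqref{eq:gdead}, and (ii), we obtain
\[
 \sum_{j\in U}h_j(3t_*)\le10^{-4}+6K^2\varepsilon_1+\varepsilon_2+o(1)\le0.001 .
\]

The total $\sum_jh_j(3t_*)$ is at least $0.9999$. Colors that are not quiet contribute at most $K_2L^{-1/4}$. The leaders contribute at most $mK_2a\le1/2$ if $m>1$. If $m=1$, the leader contributes at most $M_{3t_*}+\|e(3t_*)\|_2\le0.99+o(1)$. Hence there is a quiet non-leader $j\notin U$. It satisfies $h_j(t)>\varepsilon_1a$ for all $t\in[t_*,2t_*]$.

\paragraph{Step 6: The boosted color overtakes it.}
For this $j$ we have $\rho_{t_*}\ge0$, because $i$ is a leader. Inequality~\eqref{eq:ratio} applies as long as $\rho_t\ge-1$. Let $\Pi_t:=\prod_{l=t_*}^{t-1}\pi_l$. Unrolling~\eqref{eq:ratio} and using~\eqref{eq:quiet} for $i$ and $j$ gives
\[
 \frac{\rho_t}{\Pi_t}\ge c\eta\sum_{l\in I,\;l<t}\frac1{\Pi_{l+1}}-C\varepsilon_2\frac\eta a .
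\]
For $t\le t_*+\lceil1/a\rceil$ we have $\Pi_t\le C$, so $\rho_t\ge-1$ if $\varepsilon_2$ is small. From time $t_*+\lceil1/a\rceil$ on, the right-hand side is at least $c\eta/a>0$, again for small $\varepsilon_2$. By induction, the bound holds up to time $2t_*$, and
\[
 \rho_{2t_*}\ge\frac c\lambda\,e^{c_2at_*}.
\]
For large $C_*$, this contradicts $\rho_{2t_*}\le\ln(K_2/\varepsilon_1)$. Hence $\bar\PP(\cP)=o(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:turnover}}\label{app:turnover}

Let $\tau:=\min\{t:\Gamma(0,t+1)\le0.99\}$, which is a stopping time. We have to show that $\tau=O(T)$ with constant probability. For $t<\tau$ we have $\gamma_t\le0.01$ and $M_t\le0.1$. Moreover, $\sum_{t<\tau}\gamma_t\le0.011$.

\paragraph{Weights and scales.}
For $\theta>0$, give node $v$ the weight $\omega_v:=\theta/(\theta+p_v)$. The total weight is $N:=N(1/\theta)$, and color $i$ has weight $Y_i:=\sum_v\omega_vf_i(v)$. Doubling or halving $\theta$ changes every weight by a factor of at most $2$. Primes denote values after one round. Since $p_v\omega_v=\theta(1-\omega_v)$, equation~\eqref{eq:q} gives
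\begin{equation}\label{eq:Y}
 \E_tY'=Ns+(1-\beta)\bigl((1+\theta)Y-\theta Nx\bigr).
\end{equation}
The last bracket equals $\sum_v\omega_v(Qf)(v)$ and is thus non-negative.

Let $V:=\sum_v\omega_v^2q(v)(1-q(v))$ be the conditional variance of $Y'$. For $|z|\le1$ we have $1+z+z^2/3\le e^z\le1+z+z^2$. By independence of the nodes, it follows for $0<\psi\le1$ that
\begin{equation}\label{eq:laplace}
 \exp(-\psi\E_tY'+\psi^2V/6)\le\E_te^{-\psi Y'}\le\exp(-\psi\E_tY'+\psi^2V).
\end{equation}

Let $\varepsilon\in(0,1)$ be a small constant, to be chosen at the end. Constants written $c$ or $C$ do not depend on it. For integers $j$, \emph{scale $j$} has the parameters
\[
 \theta_j:=2^{|j|}\varepsilon/T,\qquad N_j:=N(1/\theta_j),\qquad\ell_j:=4\cdot8^j\,\theta_0N_0 .
\]
By~\eqref{eq:scale},
\begin{equation}\label{eq:scales}
 \varepsilon^2L\le\theta_0N_0\le\varepsilon L,\qquad\theta_jN_j\le4^{|j|}\theta_0N_0,\qquad N_j\ge n^{0.49}.
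\end{equation}
Let $J$ be minimal with $\ell_{-J}\le1/400$, and let $J'$ be minimal with $\ell_{J'}>n$. Then $2^J=O(L^{1/3})$ and $2^{J'}=O(n^{1/3})$. So $\theta_j=o(1)$ and $\ell_j\ge1/3200$ for $-J\le j\le J'$. Also $\theta_j^2N_j=o(1)$ for $-J\le j<0$.

Put $m:=\lceil n^{1/50}\rceil$. Call a configuration \emph{seeded} if
\begin{enumerate}[(A)]
\item at least $m$ colors have weight at least $1/400$ at scale $-J$, or
\item some color has weight at least $\ell_0$ at scale $0$.
\end{enumerate}

\paragraph{Step 1: Reaching a seeded configuration.}
We work at scale $-J$, without a boost. Suppose first that the nodes with $\omega_v\ge1/2$ carry at least half of the total weight. If they have at least $m$ different colors, then (A) holds. Otherwise some color has weight at least $N/(2m)$. Its weight at scale $0$ is at least $2^{-J}N/(2m)\ge\ell_0$, so (B) holds.

In the remaining case, $\sum_v\omega_v(1-\omega_v)\ge N/4$. Before time $\tau$, both $q_i(v)$ and $1-q_i(v)$ are at least $p_vx_i/2$. Hence $V\ge\sum_v\omega_v^2p_vx_i/4\ge\theta Nx_i/16$ for color $i$. By~\eqref{eq:Y} and~\eqref{eq:laplace},
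\[
 \E_te^{-Y_i'}\ge e^{-Y_i}\Bigl(1+\frac{97}{96}\theta Nx_i-\theta Y_i-Nx_i^2\Bigr).
\]
So the potential $\Phi:=\sum_i(1-e^{-Y_i})\in[0,N]$ satisfies
\[
 \E_t\Phi'-\Phi\le\theta N\Bigl(1-\frac{97}{96}\sum_ix_ie^{-Y_i}\Bigr)+\gamma N .
\]
Let $\tau'$ be the first time at which both $\sum_ix_ie^{-Y_i}<0.995$ and $\gamma\le\theta$. Before $\tau\wedge\tau'$, the drift is at most $-\theta N/200+3\gamma N$. Summing over time gives $\E[\tau\wedge\tau']\le C/\theta=O(T)$.

At time $\tau'$ we have $\sum_ix_i(1-e^{-Y_i})>1/200$. So the colors with $Y_i\ge1/400$ cover at least a $1/400$ fraction of the nodes. By the Cauchy--Schwarz inequality, there are at least $400^{-2}/\gamma\ge400^{-2}/\theta\ge m$ of them, and (A) holds.

Thus, with probability at least $1/2$, the process reaches time $\tau$ or a seeded configuration within $O(T)$ rounds. By the Markov property, we may assume from now on that the initial configuration is seeded.

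\paragraph{Step 2: Growing one color.}
We follow one of the colors in (A) through stages $j=-J,-J+1,\dots$, or the color in (B) through stages $j=0,1,\dots$. Stage $j$ uses the weights of scale $j$ and starts with $Y\ge\ell_j$. It \emph{succeeds} as soon as $Y\ge16\ell_j$, possibly immediately. The weight at the next scale is then at least $\ell_{j+1}$, and the next stage starts. The stage \emph{fails} as soon as $Y<\ell_j/2$.

The procedure stops at a failure or at time $\tau$. It never enters stage $J'$, because $Y\le n$. During stages $j<0$, we boost the color with
\[
 b:=2\theta x\cdot\ind\{x\le2\theta\}\le4\theta^2 .
\]
At all other times there is no boost.

In every round of every stage,
\begin{equation}\label{eq:key}
 \theta Nx\le Ns/2+\theta Y/4 .
\end{equation}
For $j<0$, this holds because $s\ge2\theta x$. For $j\ge0$, it follows from $\theta x\le(x^2+\theta^2)/2$ and $\theta N\le\ell_j/4\le Y/2$.

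Put $\Delta:=Ns+\theta Y$. Since $(1-\beta)(1+\theta)\ge1-\gamma+0.9\theta$, relations~\eqref{eq:Y} and~\eqref{eq:key} give $\E_tY'\ge(1-\gamma)Y+\Delta/2$. A node without the color has $q\le s+p_vx$, and a node with the color has $1-q\le\beta+p_v$. So
\[
 V\le Ns+\theta Nx+(\beta+\theta)Y\le2\Delta+\gamma Y .
\]
For $\psi\le1/8$, inequality~\eqref{eq:laplace} now yields $\E_te^{-\psi Y'}\le\exp(-\psi(1-\gamma)^2Y-\psi\Delta/4)$.

Let $Z:=Y/\Gamma(0,t)^2$, so that $Y\le Z\le1.03Y$ up to time $\tau$. Using the last bound with $\psi/\Gamma(0,t+1)^2$ in place of $\psi$, we get
\begin{equation}\label{eq:super}
 \E_te^{-\psi Z'}\le e^{-\psi Z}e^{-\psi\Delta/4}\qquad\text{for }0<\psi\le1/10 .
\end{equation}

We use~\eqref{eq:super} twice. First take $\psi=1/10$. By optional stopping, stage $j$ fails with conditional probability at most $e^{-\ell_j/25}$. So no stage fails with probability at least
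\[
 \alpha:=\prod_{k\ge0}\bigl(1-e^{-8^k/80000}\bigr)>0 .
\]

Next take $\psi=1/(10+10\ell_j)$. During the stage, $e^{-\psi Z}\ge e^{-2}$ and $\Delta\ge\Delta_0:=\theta\ell_j/2+\theta Nx\ind\{b>0\}$, where $\psi\Delta_0=o(1)$. So each round lowers $e^{-\psi Z}\in[0,1]$ by at least $c\psi\Delta_0$ in expectation. The expected sum of $\Delta_0$ over the stage is therefore at most $C\ell_j$, which gives
\begin{equation}\label{eq:stage}
 \E[\text{length of stage }j]\le\frac C{\theta_j},\qquad\E\sum_{t\text{ in stage }j}\theta_jN_j\,x(t)\ind\{b_t>0\}\le C\ell_j .
\end{equation}

The whole procedure takes at most $CT/\varepsilon$ rounds in expectation. Hence there is a horizon $t_1=O(T)$ such that, in the boosted process, $\tau<t_1$ with probability at least $3\alpha/4$. In case (B) no boost was used, and we are done.

\paragraph{Step 3: Removing the boost.}
In case (A), let $\PP_1,\dots,\PP_m$ be the boosted processes for $m$ different colors from (A), up to time $t_1$. We bound the relative entropy $\E_\iota\ln W_\iota$ by the chain rule. In~\eqref{eq:cost} we have $q\ge x^2+p_vx/2$. So in a round with $b>0$, node $v$ contributes at most
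\[
 2\theta x\ln\Bigl(1+\frac{8\theta}{x+p_v}\Bigr)\le32\,\theta\omega_v\bigl(x+\sqrt{\theta x}\bigr).
\]
Here we used $\ln(1+z)\le z$ if $p_v\ge\theta$, and $\ln(1+z)\le\sqrt z$ otherwise. Sum over nodes and rounds, and apply~\eqref{eq:stage}, the Cauchy--Schwarz inequality, and~\eqref{eq:scales}. This gives
\[
 \E_\iota\ln W_\iota\le C\sum_{j<0}\Bigl(\ell_j+\sqrt{\ell_j\theta_jN_j}\Bigr)\le C\theta_0N_0\sum_{j<0}2^{-|j|/2}\le C\varepsilon L .
\]
The negative part of $\ln W_\iota$ has $\PP_\iota$-expectation at most $1$, since $w\ln(1/w)\le1$. Therefore
\[
 \PP_\iota(W_\iota>m)\le\frac{C\varepsilon L+1}{L/50}\le\frac\alpha4
\]
if $\varepsilon$ is small enough. Lemma~\ref{lem:plant} with $B=m$ gives $\PP(\tau<t_1)\ge\alpha^2/8$.\qed

\end{document}
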